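\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{An Elementary Derivation of the Constrained Minimum-Energy Pulses for the Dissipative Bloch Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this letter, we give a short proof of the result of Stefanatos and Li on minimum-energy $\pi/2$ and $\pi$ pulses of bounded amplitude. As in their work, relaxation is purely transverse, the amplitude bound exceeds half the relaxation rate, and the duration is free and may be infinite. The optimal feedback law follows from factoring one quadratic polynomial, and the number of switchings follows from the monotonicity of one integral. The Maximum Principle is not used. The same argument shows that the pulses are global minimizers.
\end{abstract}

\maketitle

\section{Introduction}

Relaxation forces a compromise in the design of pulses for Nuclear Magnetic Resonance: a fast rotation is expensive in energy, while a slow one loses magnetization. Such problems are usually treated with the Maximum Principle \cite{Pontryagin}. In this letter, we solve one of them with calculus in one variable. The task is to produce a $\pi/2$ or $\pi$ rotation with a prescribed final magnetization, using a bounded field of least energy, when only transverse relaxation is present.

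Several related problems have been studied for dissipative two-level systems. Sugny, Kontz and Jauslin \cite{Sugny} constructed time-optimal syntheses, and Bonnard, Cots, Shcherbakova and Sugny \cite{Bonnard} analyzed the extremals of the energy. Wei\ss, Wimberger and Gu\'ery-Odelin \cite{Weiss} recently computed minimum-energy transfers of prescribed duration between thermal states, by numerical shooting.

The present problem was solved by Stefanatos \cite{Stefanatos} for unbounded fields and by Stefanatos and Li \cite{SL} for bounded fields. The latter is the only derivation of the bounded case that we know. It starts from the Maximum Principle, finds the sign of a multiplier from a sensitivity formula and a comparison of paths, and computes the costate on each arc. It then constructs switching curves separately for two ranges of the bound, and locates the switching points by intersecting plotted curves.

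We replace these steps with the inequality (\ref{key}) and the monotone integral (\ref{loss}). Since the inequality holds for every admissible control, we need not assume that a minimizer exists, that the minimum energy is differentiable, or that the angle increases. The feedback law and the formulas for the trajectories, switching angles and threshold radii are due to \cite{Stefanatos,SL}. We derive all of them again, and only the proof is claimed as new. Its starting point is the classical completion of the square associated with Bogomolny \cite{Bogomolny} and with Modica and Mortola \cite{MM}, which we adapt to a speed limit. In control theory this is a verification argument \cite{Krotov}. A related mechanical analogy was applied to a different spin rotation problem by Sun, Saxena and Sinitsyn \cite{Sun}.

Section 2 states the problem. Section 3 contains the proof and ends with the complete theorem. Some examples follow in Section 4.

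\section{Minimum-Energy Control of the Dissipative Bloch System}

We choose units in which the transverse relaxation rate is $1$. On resonance and without longitudinal relaxation, the magnetization obeys
\begin{equation}
\label{bloch}
\dot z=u_yx-u_xy,\qquad \dot x=-x-u_yz,\qquad \dot y=-y+u_xz .
\end{equation}
The field $(u_x,u_y)$ is measurable and has amplitude at most $m$, where $m>1/2$ as in \cite{SL}. Let $(r,\theta,\phi)$ be spherical coordinates, with $\theta\in[0,\pi]$, and write
\[
a=\ln r,\qquad s=\sin\theta,\qquad c=\cos\theta .
\]
Off the $z$-axis, with $u=u_x\sin\phi-u_y\cos\phi$, Eq.~(\ref{bloch}) gives
\begin{equation}
\label{system}
\dot a=-s^2,\qquad \dot\theta=u-sc,\qquad |u|\le m .
\end{equation}
On the axis we put $u=0$. There the Lipschitz function $\theta(t)$ takes an extreme value, so its derivative vanishes whenever it exists. Thus (\ref{system}) holds almost everywhere, and $u^2\le u_x^2+u_y^2$. Conversely, the field $(u_x,u_y)=(u,0)$ realizes any solution of (\ref{system}) in the $yz$-plane. It is therefore enough to study (\ref{system}).

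Fix a target $(r_\tau,\theta_\tau)$ with $r_\tau>0$ and $\theta_\tau\in\{\pi/2,\pi\}$. A \emph{transfer} is a locally absolutely continuous solution of (\ref{system}) on an open time interval, such that $(r,\theta)$ tends to $(1,0)$ at the left end and to the target at the right end. We look for the transfer of least energy
\[
E=\frac12\int u^2\,dt .
\]
The interval may be unbounded. This must be allowed, because the pulses of \cite{Stefanatos,SL} in general leave the axis only asymptotically. Transfers of finite duration are discussed in Section~\ref{sec:finite}.

For any transfer and any continuous function $f$ on $[0,\pi]$, the chain rule gives
\begin{equation}
\label{chain}
\int f(\theta)\,\dot\theta\,dt=\int_0^{\theta_\tau}f(\theta)\,d\theta ,
\end{equation}
whether or not $\theta(t)$ is monotone. Time integrals are understood as limits over compact subintervals.

\section{Direct Derivation of the Optimal Control}

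For a parameter $\kappa>0$, to be chosen later, set
\[
q(\theta)=s\sqrt{c^2+\kappa^2},\qquad G(\theta)=c+\sqrt{c^2+\kappa^2}>0 .
\]
Squaring $u=\dot\theta+sc$ gives $u^2-\kappa^2\dot a=\dot\theta^2+q^2+2sc\,\dot\theta$. Hence every transfer satisfies
\begin{equation}
\label{action}
2E=\sin^2\theta_\tau+\kappa^2\ln r_\tau+J,\qquad J=\int(\dot\theta^2+q^2)\,dt .
\end{equation}
The first two terms are fixed by the target. Thus, for any $\kappa$, minimizing $E$ is the same as minimizing $J$.

\subsection{Unbounded Control}

Ignore for a moment the bound on $u$. By (\ref{chain}),
\[
J=2\int_0^{\theta_\tau}q\,d\theta+\int(\dot\theta-q)^2\,dt ,
\]
so a transfer with $\dot\theta=q$, that is, with $u=sG$, is optimal. Along it, $da/d\theta=-s/\sqrt{c^2+\kappa^2}=G'/G$. Therefore
\begin{equation}
\label{free}
r/G(\theta)\ \text{ is constant while }u=sG .
\end{equation}
Starting from $(1,0)$, the radii reached at $\pi/2$ and $\pi$ are
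\begin{equation}
\label{freeradii}
\frac{G(\pi/2)}{G(0)}=\frac{\kappa}{\sqrt{1+\kappa^2}+1},\qquad
\frac{G(\pi)}{G(0)}=\frac{\sqrt{1+\kappa^2}-1}{\sqrt{1+\kappa^2}+1} .
\end{equation}
A target with $r_\tau<1$ is thus reached by taking, respectively,
\begin{equation}
\label{freekappa}
\kappa=\frac{2r_\tau}{1-r_\tau^2},\qquad \kappa=\frac{2\sqrt{r_\tau}}{1-r_\tau} .
\end{equation}
Since $u^2dt=-G\,dG$, the energy is $G(0)^2(1-r_\tau^2)/4$. This equals $1/(1-r_\tau^2)$ for the $\pi/2$ pulse and $(1+r_\tau)/(1-r_\tau)$ for the $\pi$ pulse.

\subsection{Bounded Control}

\subsubsection{The feedback law}
\label{sec:law}

The constraint $u\le m$ is a speed limit,
\[
\dot\theta\le b(\theta),\qquad\text{where } b=m-sc\ge m-\tfrac12>0 .
\]
We cut off the speed $q$ at this limit. Define the continuous functions
\[
w=\min\{q,b\},\qquad W=\max\{q,q^2/b\},
\]
whose product is $q^2$. Along any transfer,
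\begin{equation}
\label{key}
\dot\theta^2+q^2-(w+W)\,\dot\theta=(w-\dot\theta)(W-\dot\theta)\ \ge\ (w-\dot\theta)^2 .
\end{equation}
Indeed, $W=w$ where $q\le b$, and $\dot\theta\le b=w<W$ where $q>b$. The speed $\dot\theta=w$ is produced by the feedback law
\begin{equation}
\label{law}
u_\kappa(\theta)=w+sc=\min\left\{m,\ \sin\theta\left(\cos\theta+\sqrt{\cos^2\theta+\kappa^2}\right)\right\},
\end{equation}
which takes values in $[0,m]$ and is therefore admissible. Integrating (\ref{key}) with the help of (\ref{chain}), we obtain
\begin{equation}
\label{bound}
J\ \ge\ \int_0^{\theta_\tau}(w+W)\,d\theta+\int\bigl(u-u_\kappa(\theta)\bigr)^2dt ,
\end{equation}
with equality when $u=u_\kappa(\theta)$. The first integral is the same for all transfers. Consequently, \emph{if the law (\ref{law}) reaches the target, then a transfer is optimal exactly when it obeys this law almost everywhere.}

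\subsubsection{Reaching the target}
\label{sec:target}

The function $w$ is Lipschitz, positive on $(0,\pi)$ and zero at both ends. Hence $\dot\theta=w(\theta)$ has exactly one nonconstant solution in $[0,\pi]$, up to a time shift, and it increases from $0$ to $\pi$ as $t$ runs over $\mathbb R$. Starting from $r=1$, it arrives at the angle $\theta_\tau$ with the radius $\rho(\kappa)$ given by
\begin{equation}
\label{loss}
-\ln\rho(\kappa)=\int_0^{\theta_\tau}\frac{s^2}{w}\,d\theta
=\int_0^{\theta_\tau}\max\left\{\frac{s}{\sqrt{c^2+\kappa^2}},\ \frac{s^2}{b}\right\}d\theta .
\end{equation}
The last integrand is continuous in $(\theta,\kappa)$ and nonincreasing in $\kappa$. It decreases strictly for small $\theta>0$, where the first entry is the larger one. So $\rho$ is continuous and strictly increasing. By monotone convergence, $\rho\to0$ as $\kappa\to0$, because $\int_0^{\pi/2}\tan\theta\,d\theta=\infty$. As $\kappa\to\infty$, $\rho$ tends to
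\[
r_{\max}=\exp\left(-\int_0^{\theta_\tau}\frac{s^2}{b}\,d\theta\right),
\]
the radius reached by the constant pulse $u=m$. Thus \emph{each $r_\tau<r_{\max}$ equals $\rho(\kappa)$ for exactly one $\kappa>0$}, and the problem is solved for these targets.

For the remaining targets, the speed limit and (\ref{chain}) show that every transfer satisfies
\[
-\ln r_\tau=\int s^2\,dt\ \ge\ \int\frac{s^2}{b}\,\dot\theta\,dt=-\ln r_{\max} .
\]
So no radius above $r_{\max}$ can be reached. Equality forces $u=m$ at almost all times spent off the axis. Hence, apart from rests on the axis, which cost nothing, the constant pulse is the only transfer with $r_\tau=r_{\max}$, and it is optimal. We assign to it the value $\kappa=\infty$ and put $\rho(\infty)=r_{\max}$.

\subsubsection{The switchings}
\label{sec:switch}

The cutoff in (\ref{law}) acts where $q>b$. For $0<\theta<\pi$,
\[
(q^2-b^2)/s^2=\kappa^2-m^2+1-(m\cot\theta-1)^2 .
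\]
If $\kappa^2\le m^2-1$, the cutoff never acts and there is no switching. Otherwise it acts precisely between the \emph{switching angles} $\theta_1<\theta_2$ given by
\begin{equation}
\label{angles}
\cot\theta_{1,2}=\frac{1\pm\sqrt{\kappa^2-m^2+1}}{m},
\end{equation}
with $\theta_1=0$ and $\theta_2=\pi$ for $\kappa=\infty$. The number of switchings is the number of these angles in $[0,\theta_\tau]$. We include the endpoints, in agreement with the classification in \cite{SL}.

By (\ref{angles}), we always have $\theta_1<\pi/2$, while $\theta_2\le\pi/2$ exactly when $\kappa\le m$. So, for $\kappa^2>m^2-1$, a $\pi$ pulse has two switchings, and a $\pi/2$ pulse has two if $\kappa\le m$ and one if $\kappa>m$. Since $\rho$ is increasing, the thresholds in $r_\tau$ are its values at $\kappa=\sqrt{m^2-1}$, $m$ and $\infty$. It remains to evaluate them.

Let $\omega=\sqrt{4m^2-1}$, let $\cot^{-1}$ take values in $[0,\pi]$, and put
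\[
\psi(\theta)=\cot^{-1}\frac{2m\cot\theta-1}{\omega},\qquad M(\theta)=b^{-1/2}e^{-\psi/\omega},
\]
so that $\psi(0)=0$ and $\psi(\pi)=\pi$. From $\psi'=\omega/(2b)$ and $b'=-\cos2\theta$ we get $M'/M=-s^2/b$, which is $da/d\theta$ when $u=m$. Therefore
\begin{equation}
\label{sat}
r/M(\theta)\ \text{ is constant while }u=m .
\end{equation}
Equations (\ref{free}) and (\ref{sat}) give the whole optimal trajectory. In particular, the radii at the switching angles are
\begin{equation}
\label{curves}
r_1=\frac{G(\theta_1)}{G(0)},\qquad r_2=r_1\,\frac{M(\theta_2)}{M(\theta_1)} .
\end{equation}
As $\kappa$ varies, the points $(r_1,\theta_1)$ and $(r_2,\theta_2)$ trace the two switching curves.

We label the thresholds as in \cite{SL}, with $C$ for $\theta_\tau=\pi$ and $D$ for $\theta_\tau=\pi/2$. For $\kappa=\infty$, the radius is $r_{\max}=M(\theta_\tau)/M(0)$, that is,
\begin{equation}
\label{outer}
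r_{C_1}=e^{-\pi/\omega},\qquad
r_{D_1}=\exp\left[-\frac1\omega\left(\pi-\cot^{-1}\frac1\omega\right)\right].
\end{equation}
For $m>1$ and $\kappa=\sqrt{m^2-1}$ there is no cutoff, and (\ref{freeradii}) gives
\begin{equation}
\label{inner}
r_{C_2}=\frac{m-1}{m+1},\qquad r_{D_3}=\frac{\sqrt{m^2-1}}{m+1} .
\end{equation}
For $m\le1$, every $\kappa>0$ satisfies $\kappa^2>m^2-1$, so we put $r_{C_2}=r_{D_3}=0$. Finally, for $\kappa=m$ we have $\theta_2=\pi/2$ and $\cot\theta_1=2/m$, whence
\[
G(\theta_1)=\frac{m}{\sin\theta_1}=\sqrt{m^2+4},\qquad
\frac{b(\theta_1)}{b(\theta_2)}=\frac{m^2+2}{m^2+4},
\]
\[
\psi(\theta_2)-\psi(\theta_1)=\cot^{-1}\frac{-1}{\omega}-\cot^{-1}\frac3\omega=\cot^{-1}\frac{m^2-1}{\omega} .
\]
The radius $r_2$ in (\ref{curves}) is then
\begin{equation}
\label{middle}
r_{D_2}=\frac{\sqrt{m^2+2}}{1+\sqrt{m^2+1}}\,
\exp\left[-\frac1\omega\cot^{-1}\frac{m^2-1}{\omega}\right].
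\end{equation}

\subsubsection{Pulses of finite duration}
\label{sec:finite}

The derivation is complete, and we add that allowing infinite duration does not lower the infimum of the energy. Let $r_\tau<r_{\max}$ and $0<\varepsilon<\pi/2$. Modify the optimal law by using $u=m$ whenever $\theta<\varepsilon$ or $\theta>\pi-\varepsilon$. The rotation now takes finite time, and the energy grows by at most $m^2\varepsilon/(m-\frac12)$. Since $b\ge w$, the final radius is some $r'\ge r_\tau$. A pause at $\theta=\pi/2$ with $u=0$, a device also used in \cite{SL}, costs nothing and gives $\dot\theta=0$, $\dot a=-1$. If it lasts for the time $\ln(r'/r_\tau)$, the target is reached exactly.

\subsubsection{Summary of the results}

Sections \ref{sec:law}--\ref{sec:finite} prove the following statement, which contains the synthesis of \cite[Section 3.2.3]{SL}.

\begin{theorem}
Consider system (\ref{system}) with $m>1/2$ and free, possibly infinite, duration. Let $\theta_\tau\in\{\pi/2,\pi\}$ and $r_\tau>0$. Define the threshold radii by (\ref{outer})--(\ref{middle}), with $r_{C_2}=r_{D_3}=0$ when $m\le1$.
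\begin{enumerate}
\item A transfer exists if and only if $r_\tau\le r_{\max}$, where $r_{\max}=r_{C_1}$ for $\theta_\tau=\pi$ and $r_{\max}=r_{D_1}$ for $\theta_\tau=\pi/2$.

\item For each such target there is a transfer of least energy, unique up to time shifts and rests on the axis. If $r_\tau=r_{\max}$, its control is $u=m$. Otherwise let $\kappa$ be the unique solution of $\rho(\kappa)=r_\tau$. The control is $u=m$ between the switching angles (\ref{angles}), when these exist, and
\[
u=\sin\theta\left(\cos\theta+\sqrt{\cos^2\theta+\kappa^2}\right)
\]
elsewhere. The switching angles satisfy
\[
\cot\theta_1+\cot\theta_2=2/m,\qquad \kappa^2=(m\cot\theta_i-1)^2+m^2-1\quad(i=1,2).
\]
When there is no switching, $\kappa$ is given by (\ref{freekappa}).

\item The number of switchings, counted in $[0,\theta_\tau]$, is as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & none & two & one\\ \hline
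$\theta_\tau=\pi$ & $r_\tau\le r_{C_2}$ & $r_{C_2}<r_\tau\le r_{C_1}$ & never\\
$\theta_\tau=\pi/2$ & $r_\tau\le r_{D_3}$ & $r_{D_3}<r_\tau\le r_{D_2}$ & $r_{D_2}<r_\tau\le r_{D_1}$
\end{tabular}
\end{center}
In particular, for $1/2<m\le1$ there is always a switching.

\item If $r_\tau<r_{\max}$, the optimal transfer has infinite duration. Transfers of finite duration come arbitrarily close to its energy but do not attain it.
\end{enumerate}
\end{theorem}

\section{Examples}

We first apply the theorem to the three targets considered in \cite{SL}. For $m=2$ the thresholds are
\[
r_{C_2}=\tfrac13,\quad r_{C_1}\approx0.444,\quad r_{D_3}\approx0.577,\quad r_{D_2}\approx0.598,\quad r_{D_1}\approx0.624 .
\]
The target $(0.39,\pi)$ therefore requires two switchings, and $(0.61,\pi/2)$ requires one. For $m=0.95$ we have $r_{D_3}=0$ and $r_{D_2}\approx0.261$, so $(0.2,\pi/2)$ requires two. These counts agree with those reported there. In each case $\kappa$ can be found by bisection, because $\rho$ is continuous and increasing.

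For an example in closed form, take $m=\kappa=1$ and $\theta_\tau=\pi$. The control is saturated from $\theta_1=\cot^{-1}2$ to $\theta_2=\pi/2$, where the radius is $r_{D_2}$. By (\ref{free}), the last arc multiplies the radius by $G(\pi)/G(\pi/2)=\sqrt2-1$. This is therefore the minimum-energy $\pi$ pulse for
\[
r_\tau=\sqrt3\,(\sqrt2-1)^2\,e^{-\pi/(2\sqrt3)}\approx0.120 .
\]

\section{Conclusion}

We have recovered the bounded minimum-energy $\pi/2$ and $\pi$ pulses of Stefanatos and Li for every $m>1/2$ and every reachable target with $r_\tau>0$, and proved their global optimality. Up to terms fixed by the target, the energy is an action for the polar angle alone, and the amplitude bound is a speed limit for that angle. The optimal pulse is the unconstrained feedback law cut off at $m$, with its single parameter adjusted to give the prescribed final magnetization.

\end{document}
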